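# Self-Distillation and a Linear-or-Logarithmic Law for Searching a Model's Support with Rich Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a base model gives the reference solution of a verifiable problem probability $p$. With only a pass/fail verdict, solving the problem can take order $1/p$ attempts. We ask how much richer feedback can help, and prove a dichotomy for every feedback model. Either every algorithm that attempts responses in the base model's support needs $\Omega(1/p)$ attempts in the worst case, or self-distillation needs only $O(\log(1/p))$. The second case holds as soon as some algorithm beats brute force on all candidate lists of one fixed length. Here self-distillation means exact sequence-level reverse-KL or Jensen–Shannon steps toward the student's Bayesian posterior. With the same teacher, forward cross-entropy steps and local token-level steps can need $\Omega(1/p)$ attempts, on a response space of size $2^{O(1/p)}$. We then drop the Bayesian assumption: any solver with an edge over brute force on short lists yields a black-box teacher for which the forward mixture step improves monotonically in expectation and has logarithmic regret. Finally, we extend the dichotomy to observed bounded rewards, using an optimistic posterior teacher. All bounds count attempts, not computation.

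## 1 Introduction

Reinforcement learning from verifiable rewards (RLVR) struggles on problems that the base model almost never solves. A failed attempt, however, often returns a failing test, an error message or a critique. Self-distillation conditions the model on this feedback and trains the unconditioned model toward the result (Hübotter et al., 2026; Zhao et al., 2026). The hope is to reach solutions that sampling alone would not find.

Agrawal, Fein-Ashley and Rashidinejad (2026) ask when such updates can be guaranteed to help. They assume that the teacher has higher expected reward than the student. They show that a reverse-KL step can nevertheless lower reward, while the idealized forward cross-entropy step behind their algorithm DistIL raises it. They also bound regret against a fixed teacher under a concentrability condition.

This leaves open the question that motivates the method. The teacher is derived from the student and moves with it, and a guaranteed improvement may be of order $p^2$ per attempt. Which kinds of feedback make hard problems easy, and does self-distillation exploit all of them?

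### 1.1 Contributions

Our answer uses a multiple-choice version of the problem. An algorithm receives $m$ candidates, one of which is the reference solution, and attempts them until one is accepted. Brute force fails at most $(m-1)/2$ times on average. We show that any uniform saving over this number, for a single $m$, grows into an exponential saving on the full problem. Throughout, updates are exact operations on distributions over responses.

**A linear-or-logarithmic law.** For every verifiable feedback model, the worst-case number of attempts within the base model's support is either $\Theta(1/p)$ or $O(\log(1/p))$. Sequence-level reverse-KL or Jensen–Shannon self-distillation from the posterior teacher attains whichever bound applies. It is always within a factor $O(\log(e/p))$ of the best such algorithm's worst case, with no tuning to the feedback (Theorem 1).

**The objective and the credit assignment matter.** We give a noisy feedback model, with $2^{O(1/p)}$ responses, that lies on the logarithmic side. On it, forward cross-entropy steps and local token-level steps toward the posterior need $\Omega(1/p)$ attempts for all step sizes up to one (Proposition 1).

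**A provably better teacher without a feedback model.** Suppose some procedure beats brute force on all lists of one correct and $m-1$ wrong responses. We turn it into a teacher that is better on average than every imperfect student with nonzero success probability. The forward mixture step then improves monotonically in expectation and has logarithmic regret against a perfect policy, without any coverage condition (Theorem 2).

**General rewards.** For any model class with observed bounded rewards, the regret of optimistic posterior self-distillation is controlled by the best regret achievable on short lists. Rates $T^\beta$ with $\frac12\le\beta<1$ transfer up to logarithmic factors in $T$ and $1/p$ (Theorem 3).

## 2 Background and Problem Formulation

**Feedback models.** Fix a prompt, a countable response set $\mathcal Y$ and a countable feedback set $\mathcal F$. A *feedback model* is a family $(K_z)_{z\in\mathcal Y}$, where $K_z(\cdot\mid y)$ is the law of the feedback on attempt $y$ when $z$ is the reference response. If several environments share an answer, a response is taken to include a description of the environment. Feedback is drawn afresh on each attempt.

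The model is *verifiable* if there is an acceptance symbol $\checkmark$ with $K_z(\checkmark\mid y)\in\{0,1\}$ and $K_z(\checkmark\mid z)=1$. The feedback on rejected attempts is arbitrary.

The unknown reference is $z^\star$, and the base model $\pi_1$ satisfies $\pi_1(z^\star)\ge p$. When only the reference is accepted, $\pi_1(z^\star)$ is the base success probability. Otherwise it may be smaller. We write $N$ for the number of failures before the first success. Our upper bounds hold for each fixed $z^\star$.

**Shortlists.** A *list algorithm* knows the feedback model and a list $z_1,\dots,z_m$, with repeats allowed. It attempts entries adaptively, possibly more than once. For a verifiable model, define
$$
B(m)=\sup_{z_1,\dots,z_m}\ \inf_{\text{list algorithms}}\ \frac1m\sum_{j=1}^m\mathbb E_{z^\star=z_j}[N]\ \le\ \frac{m-1}2 .
$$
The relative saving over brute force and the *strength* of the feedback are
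$$
\gamma_m=1-\frac{2B(m)}{m-1},\qquad \kappa=\sup_{m\ge2}\frac{\gamma_m^2}{m}.
$$
For example, a bare verdict with unique answers and infinite $\mathcal Y$ has $\kappa=0$.

An algorithm is *in-support* if it attempts only responses with $\pi_1(y)>0$. Let $N^\star(p)$ be the best worst-case value of $\mathbb E N$ for such algorithms, over all pairs $(\pi_1,z^\star)$ with $\pi_1(z^\star)\ge p$. Taking $\pi_1$ uniform on a list gives
$$
N^\star(p)\ge B(\lfloor 1/p\rfloor).\tag{1}
$$
Some such restriction is needed for a comparison with self-distillation. A special attempt that prints the answer is useless to a student that never produces it.

**Self-distillation.** The student $\pi$ samples $y$ and receives $f$. The *posterior teacher* is
$$
\pi_T(z)=\pi(z)u(z),\qquad u(z)=\frac{K_z(f\mid y)}{K_\pi(f\mid y)},\qquad K_\pi=\sum_z\pi(z)K_z .
$$
For a softmax over responses, a natural-gradient step of size $\eta$ on a loss $\mathcal L$ subtracts $\eta\,\partial\mathcal L/\partial\pi(z)$ from each logit, up to a common constant. The resulting updates have the form
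$$
\pi'(z)\propto\pi(z)\,\varphi(u(z)).\tag{2}
$$

| Step | $\varphi(u)$ |
|---|---|
| Reverse KL | $u^\eta$ |
| Jensen–Shannon | $((1+u)/2)^{\eta/2}$ |
| Forward cross-entropy | $e^{\eta u}$ |
| Forward mixture | $1-\eta+\eta u$ |

The last row is $\pi'=(1-\eta)\pi+\eta\pi_T$. It is the first-order form of the forward step, and it underlies Proposition 4 of Agrawal et al. (2026).

**Notation.** Let $h^2(P,Q)=\frac12\sum_f(\sqrt{P(f)}-\sqrt{Q(f)})^2$. We use the standard bounds $2h^2\le\mathrm{KL}$ and $\mathrm{TV}\le\sqrt2\,h$. For a kernel $P$ and a distribution $\mu$ on $\mathcal Y$, set
$$
\delta_P(\mu)=\mathbb E_{y,z\sim\mu}\,h^2\big(P(\cdot\mid y),K_z(\cdot\mid y)\big),
$$
where $y$ and $z$ are independent. We omit the subscript when $P=K_{z^\star}$. For every set $S$ of positive mass,
$$
\delta_P(\pi)\ge\pi(S)^2\,\delta_P(\pi(\cdot\mid S)).\tag{3}
$$
The symbol $\lesssim$ hides universal constants.

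## 3 Limitations of Forward and Local Updates

When only the reference is accepted, the posterior teacher is at least as good on average as the student. Indeed, $\mathbb E\,u(z^\star)=\sum_fK_{z^\star}^2/K_\pi\ge1$ for each attempt. The forward mixture step is therefore monotone in expectation. It can still be as slow as sampling.

For a prefix $s$, let $M(s)=\max_a\pi_T(a\mid s)/\pi(a\mid s)$. Call an update *local* if
$$
\pi'(a\mid s)\le e^{M(s)-1}\pi(a\mid s)\quad\text{for all } s,a.
$$
Such an update moves a next-token distribution only if the teacher disagrees at that prefix. Any row of the table, applied separately at some or all prefixes with $\eta\le1$, is local.

**Proposition 1 (Forward and local steps can miss an exponential speedup).** *For every $p\le1/8$ there is a verifiable feedback model with $2^{O(1/p)}$ two-token responses, unique answers and $\kappa\ge1/108$, and there are $\pi_1,z^\star$ with $\pi_1(z^\star)=p$, such that the following holds. Suppose each update toward the posterior teacher is a forward cross-entropy or forward mixture step with $\eta_t\in[0,1]$, or is local. Then $N\ge\lfloor1/(8p)\rfloor$ with probability at least $1/2$.*

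The proof is in Appendix A. Each wrong response predicts the feedback badly, but their average predicts it almost perfectly. The teacher therefore rearranges mass among the wrong responses and leaves their total nearly unchanged.

The proposition rules out any bound better than order $1/p$ in terms of $p$ and $\kappa$ alone. It does not rule out bounds involving $\log|\mathcal Y|$, and it does not cover DistIL's additional future cross-entropy term.

> **Takeaway.** A teacher that is better on average, combined with a monotone update, need not solve a hard problem faster than RLVR.

## 4 Two Ways to Use Rich Feedback

The failure can be repaired by changing either the step or the teacher.

**Changing the step.** For $c>0$, call $\varphi$ *$c$-curved* if there is $\alpha\in[c,1]$ such that
$$
u^\alpha\le\varphi(u)\le1+\alpha(u-1)-c(\sqrt u-1)^2\qquad\text{for all }u\ge0.\tag{4}
$$
Reverse KL with $0<\eta\le\frac12$ is $\eta$-curved. Jensen–Shannon with $0<\eta\le1$ is $\eta/32$-curved (Appendix B.4).

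> **Algorithm 1: Posterior self-distillation.** For $t=1,2,\dots$:
> 1. Attempt $y_t\sim\pi_t$ and receive $f_t$.
> 2. Form the posterior teacher from $(\pi_t,y_t,f_t)$.
> 3. Apply (2) to obtain $\pi_{t+1}$.

Curvature penalizes a group of responses whose members disagree about the feedback. In token form, the reverse-KL step with $\eta=\frac12$ reads
$$
\pi'(a\mid s)\propto\sqrt{\pi(a\mid s)\pi_T(a\mid s)}\;Z(sa),
$$
where $Z(sa)$ is one minus the squared Hellinger distance between the student's and teacher's continuations of $sa$. This factor is future-aware credit of the kind that Agrawal et al. advocate.

**Changing the teacher.** Now assume no feedback model. There is an unknown accepted set $G$ and an unknown feedback law $P(\cdot\mid y)$.

A *solver* is a possibly randomized rule that, given any list of $m\ge2$ responses and the feedback so far, selects an untried slot. It could be a language model answering a multiple-choice prompt. It has *edge* $\gamma\in(0,1]$ if, on every uniformly shuffled list of one response in $G$ and $m-1$ responses outside $G$ (repeats allowed), it fails at most $(1-\gamma)(m-1)/2$ times in expectation before succeeding.

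> **Algorithm 2: Forward distillation from a shortlist teacher.** For $k=1,2,\dots$:
> 1. Attempt samples from $\pi_k$ until $m-1$ have failed. Record these and their feedback.
> 2. Draw a uniform slot $I\in[m]$ and the solver's random seed. Put the failures in the other slots.
> 3. For any response $z$, let $\tau(z)$ be the number of slots that the solver selects before $I$ when $z$ occupies $I$. Set $\psi(z)=1-2\tau(z)/(m-1)$.
> 4. Set $\pi_T(z)=\pi_k(z)\big(1+\frac12(\psi(z)-\mathbb E_{\pi_k}\psi)\big)$.
> 5. Set $\pi_{k+1}=(1-\eta)\pi_k+\eta\pi_T$, with $\eta=\gamma/5$.

Step 3 uses only recorded feedback, because the simulation stops when the solver selects $z$. The teacher can also be sampled as a black box. Draw $z,z'\sim\pi_k$, return $z$ with probability $\frac12+\frac14(\psi(z)-\psi(z'))$, and otherwise return $z'$.

## 5 Theoretical Properties

### 5.1 Self-distillation attains a linear-or-logarithmic law

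**Theorem 1 (Dichotomy and near-optimality).** *Consider any verifiable feedback model, and any $\pi_1,z^\star$ with $\pi_1(z^\star)\ge p$. Algorithm 1 with a $c$-curved step satisfies*
$$
\mathbb EN\le\min\Big\{\frac1p-1,\ 1+\frac{128}{c\kappa}\log\frac1p\Big\}\tag{5}
$$
*(the second term is $\infty$ if $\kappa=0$), and*
$$
\mathbb EN\lesssim\frac1c\,\big(1+N^\star(p)\big)\log\frac ep .\tag{6}
$$
*Consequently, exactly one of the following holds.*

1. *$\kappa=0$, and $N^\star(p)\ge(\lfloor1/p\rfloor-1)/2$ for all $p$.*
2. *$\kappa>0$, and Algorithm 1 succeeds within $O(\log(e/p))$ expected attempts from every such base model.*

The proof is in Appendix B.1. Each update raises $\log\pi(z^\star)$ by at least $c\,\delta(\pi)$ in expectation. The main step is a converse. If $\delta(\pi)$ is small while the student usually fails, then a sample from the student can be pruned to a list that is nearly as hard as brute force for every algorithm. So self-distillation can be slow only when hard lists exist.

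*Remark (Deterministic feedback).* If every $K_z(\cdot\mid y)$ is a point mass, Theorem 1 also holds for the forward mixture step, with $c=\eta\in(0,1]$. Its failure in Proposition 1 therefore requires noise.

*Remark (An imperfect feedback model).* Let $\kappa>0$. Suppose the true feedback law $P$ has $P(\checkmark\mid y)\in\{0,1\}$ and $\mathrm{KL}(P(\cdot\mid y)\|K_{z^\star}(\cdot\mid y))\le c\kappa/256$ for all $y$. A $c$-curved step still gives $\mathbb EN\le3+256\log(1/p)/(c\kappa)$.

*Remark (The logarithm in (6) is needed).* Let $\mathcal Y=[n]$ with unique answers. A failed attempt $y$ reveals $z^\star$ if $z^\star>y$, and returns a blank otherwise. Trying the smallest supported response first gives $N^\star\le1$. Now take $z^\star=1$ and $\pi_1$ uniform. After a failure at $y$, the reverse-KL student is uniform on $[y-1]$, so $\mathbb EN=\sum_{j=2}^n1/j$.

> **Takeaway.** In the worst case over base models, feedback either saves an in-support algorithm at most a constant factor over resampling, or gives posterior self-distillation an exponential speedup.

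### 5.2 A weak solver yields monotonic improvement and logarithmic regret

**Theorem 2 (From a weak edge to a strong student).** *Suppose the solver has edge $\gamma$ on lists of length $m$, and let $p=\pi_1(G)\in(0,1)$. Write $J_k=\pi_k(G)$ for the success probability in round $k$ of Algorithm 2. Then:*

1. *Conditionally on the earlier rounds,*
$$
\mathbb E[\pi_T(G)-J_k]\ge\tfrac\gamma2J_k(1-J_k),\qquad\mathbb E[J_{k+1}-J_k]\ge\tfrac{\gamma^2}{10}J_k(1-J_k).
$$
2. *$\mathbb E[1-J_{k+1}]\le p^{-1}e^{-\gamma^2k/20}$, and $\mathbb EN\lesssim m\gamma^{-2}\log(e/p)$.*
3. *The expected number of failures in the first $T$ attempts is at most*
$$
(m-1)\big\lceil20\gamma^{-2}\log(T^2/p)\big\rceil+2 .
$$

The proof is in Appendix B.2. Part 1 derives the teacher advantage that Agrawal et al. assume. The hypothesis concerns only problems on which guessing succeeds with probability $1/m$, while the conclusion holds for arbitrarily small $p$.

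*Example (Unit tests).* Let responses be deterministic programs that the solver can run. The test inputs are known and ordered, and their expected outputs are hidden. Feedback reports the first failed test and its expected output.

Take $m=3$. After a first failure at test $i$, the solver picks uniformly among the remaining programs that agree with the attempt before test $i$ and are right on test $i$ (arbitrarily if there are none). The correct program qualifies. The other wrong program is excluded if its own first failure is at or before $i$, which has probability at least $1/2$ by shuffling. The solver therefore fails at most $\frac23(1+\frac14)=\frac56$ times on average. So it has edge $1/6$, whatever the programs and the number of tests.

### 5.3 Regret guarantee for general rewards

We now drop verifiability and suppose that the feedback determines a reward $r(f)\in[0,1]$. Let $J_z(y)$ be its mean under $K_z(\cdot\mid y)$. Each reference is optimal in its own environment:
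$$
V(z):=J_z(z)=\max_yJ_z(y).
$$
A response may now be a whole policy, and $f$ may contain a fresh prompt and a trajectory. The setting thus includes countable model classes of contextual bandits and episodic MDPs.

Define $\mathrm{Reg}_T=\mathbb E\sum_{t\le T}(V(z^\star)-J_{z^\star}(y_t))$. Let $R(k)$ be the supremum, over lists of length $4k$, of the least $k$-round regret of a list algorithm when the reference is uniform on the list. Put
$$
\rho_n=\max_{1\le k\le n}\frac{\max\{R(k),\sqrt k\}}{\sqrt{kn}}\in[n^{-1/2},1].
$$
We use the optimistic teacher $\pi_T(z)\propto\pi(z)K_z(f\mid y)e^{2\lambda V(z)}$ and the reverse-KL step with $\eta=\frac12$. This is optimistic posterior sampling (Zhang, 2022; Agarwal and Zhang, 2022).

**Theorem 3 (Regret on short lists controls regret on the whole class).** *Fix $n\ge1$, and set $\Lambda=9\rho_n\log(e/\rho_n)$ and $\lambda=1/(192\Lambda n)$. For every $T$ and every $\pi_1,z^\star$ with $\pi_1(z^\star)\ge p$,*
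$$
\mathrm{Reg}_T\le\Lambda\Big(66\,T+192\,n\log\frac1p\Big).
$$
*Conversely, if $p\le1/(4T)$, every in-support algorithm has worst-case regret at least $R(T)$.*

The proof is in Appendix B.3. The theorem has two consequences.

First, rates transfer. Suppose $R(k)\le Ak^\beta$ for all $k\le T$, with $A\ge1$ and $\frac12\le\beta<1$. If $L=\log(e/p)\le T$, the choice $n=\lceil T/L\rceil$ gives
$$
\mathrm{Reg}_T\lesssim A\,T^\beta L^{1-\beta}\log(eT).
$$

Second, there is again a dichotomy. If $R(k)=o(k)$, then $\rho_n\to0$, and any fixed positive average regret is reached in $O(\log(e/p))$ rounds. Otherwise there are arbitrarily small $p$ for which every in-support algorithm has worst-case average regret bounded away from zero after $1/(4p)$ rounds.

## 6 Related Work

**Self-distillation and language feedback.** Agrawal et al. (2026) analyze single updates and fixed teachers. Their counterexample for reverse KL concerns one step toward an arbitrary better teacher, so it is compatible with Theorem 1. Sriraman et al. (2026) and Liu et al. (2026) study the statistics of imitating a given teacher. Xu et al. (2026) bound the regret of an elimination algorithm by a transfer eluder dimension, and exhibit feedback that gives exponential savings. Theorem 1 gives a condition for such savings that is both necessary and sufficient within the base model's support.

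**Posterior sampling.** Algorithm 1 with reverse KL is tempered Thompson sampling, and the forward mixture version is Soft-Bayes (Orseau et al., 2017). The log-weight potential and its link to Hellinger distance are standard (Zhang, 2006, 2022). Existing general guarantees assume a bounded information ratio or decoupling coefficient (Russo and Van Roy, 2016; Agarwal and Zhang, 2022; Chen et al., 2022). What is new here is that such a bound follows from the existence of any good algorithm on short lists.

Foster et al. (2021) bound the complexity of unrestricted learners through the decision-estimation coefficient, using an algorithm that solves a minimax problem in each round. Foster et al. (2022) show that posterior sampling can be exponentially worse than such learners. Theorem 3 shows that, for the optimistic model-based version, large regret requires hard lists. The mechanism in Proposition 1, where a mixture of bad models imitates the truth, is familiar from Bayesian inconsistency (Barron et al., 1999).

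**Query learning and boosting.** Combinatorial dimensions characterize query complexity up to logarithmic factors (Balcázar et al., 2002), and our hard lists are a stochastic relative of the star sets of Hanneke and Yang (2015). Logarithmic bounds are known for random and symmetric counterexamples (Angluin and Dohrn, 2017; Bhatia, 2018; Braverman et al., 2026). Our unit-test example is an instance of that setting and borrows its symmetry argument. Theorem 2 is a boosting statement in the sense of Schapire (1990). Its proof combines a linear multiplicative update (Cesa-Bianchi et al., 2007) with the exchangeability argument behind rank tests.

## 7 Conclusion

Within a base model's support, whether feedback gives an exponential speedup is decided on short candidate lists. Curved sequence-level updates toward the posterior obtain that speedup whenever it exists. Forward distillation obtains it, with monotonic improvement, from any solver that has an edge on such lists. These results assume exact updates on distributions over responses. We do not show that a neural student can carry out those updates efficiently.

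## Appendix A: Proof of Proposition 1

**The per-prefix rules are local.** At a prefix, the teacher–student ratio $u$ has mean $1$ under the student and maximum $M\le e^{M-1}$. Let $\eta\le1$.

- The mixture step multiplies each probability by at most $M$.
- So does reverse KL, because $\mathbb Eu^\eta\ge M^{\eta-1}\mathbb Eu$.
- The same argument applied to $(1+u)/2$ covers Jensen–Shannon.
- Jensen's inequality gives $e^{\eta u}/\mathbb Ee^{\eta u}\le e^{\eta(M-1)}$.

**Construction.** Let $T=\lfloor1/(8p)\rfloor$ and $\varepsilon=1/(4T)$. Choose $d=O(T)$ so that $\zeta:=e^{3T}2^{-d}\le\varepsilon^3/4$. The responses are $z_0=(0,0)$ and $(1,w)$ for $w\in\mathbb F_2^d$.

Only the reference is accepted. A failure returns $(x,b)$, with $x$ uniform in $\mathbb F_2^d$. If the reference is $(1,w)$, then $b=\langle w,x\rangle$. If it is $z_0$, then $b$ is an independent fair bit. Take $z^\star=z_0$ and $\pi_1(z_0)=p$, with the remaining mass uniform.

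**The feedback is strong.** Consider a list of three entries. If an entry repeats, trying it first costs at most $1/3$ on average. Otherwise try $z_0$ first if it is present, and any entry if it is not. The other two entries are distinct parities, which $x$ separates with probability $1/2$. Hence $B(3)\le\frac23(1+\frac14)=\frac56$. This gives $\gamma_3\ge1/6$ and $\kappa\ge1/108$.

**The student is slow.** Let $p_t=\pi_t(z_0)$, and let $q_t$ be the law of $w$ given first token $1$. After a failed attempt $(1,w_t)$ with feedback $(x,b)$, put
$$
v=2q_t\{w\ne w_t:\langle w,x\rangle=b\}.
$$
Call the round *typical* if the attempt fails and $|v-1|\le\varepsilon$.

The teacher–student ratios of the two first tokens are $1/(p_t+(1-p_t)v)$ and $v/(p_t+(1-p_t)v)$. In a typical round both are at most $1+2\varepsilon$. The second-token ratios are at most $2/v\le3$, and $u(1,w)\le2u(z_0)\le3$. It follows that
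$$
p_{t+1}\le e^{2\varepsilon}p_t,\qquad q_{t+1}\le e^3q_t .\tag{7}
$$
For a local update this is immediate. For the mixture step, $p_{t+1}\le(1+2\varepsilon)p_t$, and $q_{t+1}$ is a convex combination of $q_t$ and the teacher's conditional law. For $\varphi=e^{\eta u}$, use $\mathbb E_{\pi_t}e^{\eta u}\ge e^\eta$ for the first bound and $1\le e^{\eta u}\le e^3$ for the second.

Suppose all rounds before $t\le T$ are typical. By (7), $p_t\le2p$ and $\max_wq_t(w)\le\zeta$. Let $\hat q_t(x)=\sum_wq_t(w)(-1)^{\langle w,x\rangle}$. Then
$$
|v-1|\le|\hat q_t(x)|+2\zeta,\qquad\mathbb E_x\hat q_t(x)^2=\sum_wq_t(w)^2\le\zeta .
$$
Since $2\zeta\le\varepsilon/2$, Markov's inequality shows that round $t$ is atypical with probability at most $2p+4\zeta/\varepsilon^2\le2p+\varepsilon$. Finally, $T(2p+\varepsilon)\le1/2$. So with probability at least $1/2$, all $T$ rounds are typical and hence failures. ∎

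## Appendix B: Proofs of the Theoretical Properties

### B.1 Proof of Theorem 1

We use Lemmas 2 and 3 from Appendix B.4.

**Step 1: wrong responses reveal information about one another.** Let $P$ be any kernel, and let $\mu$ be supported on responses with $P(\checkmark\mid y)=0$. Write $\delta=\delta_P(\mu)$. Fix $m\ge2$ and take the list given by Lemma 3.

Under $Q$, no attempt is accepted. So under reference $z_j$, the first $t$ attempts all fail with probability at least $\mathbb E_Qw_j$. Averaging over $j$ and summing over $t=1,\dots,m-1$ gives
$$
B(m)\ge\sum_{t=1}^{m-1}\Big(1-\frac tm-\sqrt{32m\delta}\Big)=\frac{m-1}2\Big(1-\sqrt{128m\delta}\Big).
$$
Thus $\gamma_m^2\le128m\delta$ for every $m$, that is,
$$
\delta_P(\mu)\ge\kappa/128.\tag{8}
$$

**Step 2: the logarithmic bound.** Let $J_t$ be the success probability of $\pi_t$. Let $A_t$ be the indicator that all attempts before $t$ failed. Apply (3) to the set of rejected responses. With Lemma 2 and (8), this gives
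$$
\mathbb E\Big[\log\frac{\pi_{t+1}(z^\star)}{\pi_t(z^\star)}\,\Big|\,\text{past}\Big]\ge c\,\delta(\pi_t)\ge\frac{c\kappa}{128}(1-J_t)^2 .\tag{9}
$$
Multiply by $A_t$ and sum over a finite horizon. The logarithms telescope to at most $\log(1/p)$. By monotone convergence,
$$
\mathbb E\sum_tA_t(1-J_t)^2\le\frac{128}{c\kappa}\log\frac1p .
$$
Also $\mathbb E\sum_tA_tJ_t\le1$, since this is the probability of ever succeeding. Now $\mathbb EN=\mathbb E\sum_tA_t(1-J_t)$ and $1-J\le(1-J)^2+J$. The second bound in (5) follows.

**Step 3: the linear bound.** Let $X_t=1/\pi_t(z^\star)$. By Lemma 2, $X_t$ does not increase in expectation, whichever response is attempted. Since $J_tX_t\ge1$,
$$
\mathbb E[A_{t+1}X_{t+1}\mid\text{past}]\le A_t(1-J_t)X_t\le A_tX_t-A_t .
$$
Summing gives $\mathbb EN+1=\mathbb E\sum_tA_t\le1/p$.

**Step 4: comparison with the optimum.** Let $M=\lfloor1/p\rfloor$. A list of length $m\le M$ can be padded to length $M$ so that each slot has at least $\lfloor M/m\rfloor\ge M/(2m)$ copies. Hence $B(m)\le2B(M)$.

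Take $m=\lceil8B(M)\rceil+2$. If $m\le M$, then $B(m)\le(m-1)/4$, so $\kappa\ge1/(4m)$ and $\mathbb EN\le1+512m\log(1/p)/c$. If $m>M$, then $\mathbb EN\le1/p-1<m$. In both cases (6) follows from (1).

Finally, $\kappa=0$ means that $B(m)=(m-1)/2$ for all $m$. Together with (1) and (5), this gives the dichotomy. ∎

**Deterministic feedback.** The mixture step has normalizer $1$, and $1-\eta+\eta u\ge u^\eta$. So $\log\pi(z^\star)$ grows by at least
$$
-\eta\log K_\pi(f\mid y)\ge\eta\big(1-K_\pi(f\mid y)\big)=\eta\,\mathbb E_{z\sim\pi}h^2\big(K_{z^\star}(\cdot\mid y),K_z(\cdot\mid y)\big).
$$
In particular, $\pi(z^\star)$ never decreases. These two facts replace Lemma 2 in the proof, with $c=\eta$.

**An imperfect feedback model.** Lemma 2 and (8) allow a general $P$. The right side of (9) becomes
$$
\frac{c\kappa}{128}(1-J_t)^2-\frac{c\kappa}{256}\ge\frac{c\kappa}{256}(1-4J_t).
$$
Telescoping as in Step 2 gives $\mathbb E\sum_tA_t\le4+256\log(1/p)/(c\kappa)$.

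### B.2 Proof of Theorem 2

Each update multiplies probabilities by factors in $[1-\eta,1+\eta]$. So $0<J_k<1$, and every round ends almost surely.

Condition on the rounds before $k$. Write $J=J_k$, $\nu=\pi_k(\cdot\mid G)$ and $\mu=\pi_k(\cdot\mid G^c)$. The recorded failures are independent draws from $\mu$. Define
$$
X=\mathbb E_{z\sim\nu}\psi(z)-\mathbb E_{z\sim\mu}\psi(z)\in[-2,2].
$$

If $z\in G$, the simulated list is a uniformly shuffled list with one correct entry. The edge assumption gives $\mathbb E\psi(z)\ge\gamma$.

If $z\sim\mu$, imagine drawing feedback for $z$ too, and letting the solver continue through all $m$ slots. The $m$ pairs of response and feedback are then i.i.d. and independent of $I$. The solver's ordering of the slots is therefore independent of $I$, so $\tau(z)$ is uniform on $\{0,\dots,m-1\}$. Hence $\mathbb E\psi(z)=0$, and we conclude that $\mathbb EX\ge\gamma$.

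Directly from the definitions, $\pi_T(G)-J=\frac12J(1-J)X$. This proves part 1.

Let $b=\eta/2=\gamma/10$, and let $O_k=(1-J_k)/J_k$ be the odds of failure. Since $|bX|\le1/5$,
$$
\frac{O_{k+1}}{O_k}=\frac{1-bJX}{1+b(1-J)X}=1-bX+\frac{b^2(1-J)X^2}{1+b(1-J)X}\le1-bX+5b^2 .
$$
The conditional mean of the right side is at most $1-\gamma^2/20$. Thus $(O_k)$ is a nonnegative supermartingale, and
$$
\mathbb E[1-J_{k+1}]\le\mathbb EO_{k+1}\le p^{-1}e^{-\gamma^2k/20}.
$$
The first $k$ rounds contain no success with probability at most $\mathbb E[1-J_k]$, and each round contains $m-1$ failures. Therefore
$$
\mathbb EN\le(m-1)\Big(1+\sum_{k\ge0}\min\{1,p^{-1}e^{-\gamma^2k/20}\}\Big),
$$
which proves part 2.

For part 3, let $k=\lceil20\gamma^{-2}\log(T^2/p)\rceil$. The first $k$ rounds contain $(m-1)k$ failures. Among the first $T$ attempts, those made while the odds are at most $1/T$ contribute at most one expected failure. By Ville's inequality, the odds exceed $1/T$ at some time after round $k$ with probability at most $T\,\mathbb EO_{k+1}\le1/T$. This event contributes at most one more. ∎

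### B.3 Proof of Theorem 3

Write $g=J_{z^\star}$. We first bound the amount by which the student's responses overstate their own value.

**Lemma 1 (Overstated value implies information).** *For every distribution $\pi$,*
$$
\mathbb E_\pi[V-g]\le\Lambda\big(65+64\,n\,\delta(\pi)\big).
$$

*Proof.* Call a set *$\varepsilon$-separated* if there is a number $v$ such that $g\le v$ and $V\ge v+\varepsilon$ on the set.

**Step 1: separated sets.** Let $\mu$ be supported on an $\varepsilon$-separated set, and write $\delta'=\delta(\mu)$. We claim that
$$
\varepsilon\le3\rho_n\big(1+32\sqrt{n\delta'}\big).\tag{10}
$$
If $\delta'>1/512$, the right side exceeds $1$, because $\rho_n\sqrt n\ge1$. Otherwise let $k=\min\{n,\lfloor1/(512\delta')\rfloor\}\ge1$, with $k=n$ if $\delta'=0$. Take the list of length $m=4k$ from Lemma 3, with $P=K_{z^\star}$.

Under reference $z_j$, the regret of slot $i$ is nonnegative and is at least $\varepsilon-\sqrt2h_{ij}$. By Cauchy–Schwarz, $\frac1m\sum_{j\ne i}h_{ij}\le2\sqrt{\delta'}$ for each $i$.

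Let $i$ be the slot chosen after $t<k$ attempts. Its expected regret, averaged over the reference, is at least
$$
\begin{aligned}
\frac1m\,\mathbb E_Q\sum_{j\ne i}w_j\big(\varepsilon-\sqrt2h_{ij}\big)
&\ge\varepsilon\Big(1-\frac{t+1}m-\sqrt{32t\delta'}\Big)-\sqrt{8\delta'}\\
&\ge\frac\varepsilon2-\frac1{8\sqrt k}.
\end{aligned}
$$
Thus $R(k)\ge k\varepsilon/2-\sqrt k/8$. By the definition of $\rho_n$, this gives $\varepsilon\le3\rho_n\sqrt{n/k}$. Since $n/k\le\max\{1,1024n\delta'\}$, (10) follows.

**Step 2: a tail bound.** Write $\delta=\delta(\pi)$. For $\varepsilon>0$, let $S=\{V-g\ge3\varepsilon\}$ and $\omega=\pi(S)$. We claim that
$$
\varepsilon\omega\le3\rho_n\big(1+128\sqrt{n\delta}\big).\tag{11}
$$
Assume $\omega>0$, and let $v$ be a median of $g$ under $\pi(\cdot\mid S)$. Both
$$
S_1=S\cap\{v\le g\le v+2\varepsilon\}\qquad\text{and}\qquad S_2=S\cap\{g\le v,\ V\ge v+\varepsilon\}
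$$
are $\varepsilon$-separated. If either has mass at least $\omega/4$, condition $\pi$ on it. Then $\delta'\le16\delta/\omega^2$ by (3), and (10) gives (11).

Otherwise, the median property shows that $\{g>v+2\varepsilon\}$ and $\{V<v+\varepsilon\}$ both have mass at least $\omega/4$. For $y$ in the first set and $z$ in the second,
$$
J_z(y)\le V(z)<g(y)-\varepsilon .
$$
So $K_z(\cdot\mid y)$ and $K_{z^\star}(\cdot\mid y)$ have squared Hellinger distance at least $\varepsilon^2/2$. Therefore $\varepsilon\omega\le\sqrt{32\delta}$, which again implies (11).

**Step 3: integration.** Let $D=9\rho_n(1+128\sqrt{n\delta})$. By (11), $\pi(V-g\ge x)\le D/x$ for all $x>0$. Hence
$$
\mathbb E_\pi[V-g]\le\rho_n+\int_{\rho_n}^1\frac Dx\,dx\le D\log\frac e{\rho_n}=\Lambda\big(1+128\sqrt{n\delta}\big).
$$
To finish, use $128\sqrt{n\delta}\le64+64n\delta$. ∎

We now prove the theorem. Since $\Lambda\ge9/\sqrt n$, we have $\lambda\le\min\{1,\Lambda\}$. The update is $\pi'(z)\propto\pi(z)\sqrt{K_z(f\mid y)}\,e^{\lambda V(z)}$. Write $h_{yz}=h(K_{z^\star}(\cdot\mid y),K_z(\cdot\mid y))$. Then
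$$
\begin{aligned}
\mathbb E\log\frac{\pi'(z^\star)}{\pi(z^\star)}
&\ge\lambda V(z^\star)-\log\mathbb E_{y,z\sim\pi}\big[(1-h_{yz}^2)e^{\lambda V(z)}\big]\\
&\ge\lambda V(z^\star)-\log\mathbb E_\pi e^{\lambda V}+\delta(\pi)/3\\
&\ge\lambda\big(V(z^\star)-\mathbb E_\pi V\big)-\lambda^2/8+\delta(\pi)/3 .
\end{aligned}
$$
The three lines use Jensen's inequality, the bounds $1\le e^{\lambda V}\le3$, and Hoeffding's lemma.

Divide by $\lambda$ and combine with Lemma 1. The terms in $\delta(\pi)$ cancel, because $1/(3\lambda)=64\Lambda n$. We obtain
$$
V(z^\star)-\mathbb E_\pi g\le\frac1\lambda\,\mathbb E\log\frac{\pi'(z^\star)}{\pi(z^\star)}+66\Lambda .
$$
Summing over rounds proves the upper bound. For the converse, take $\pi_1$ uniform on a list of length $4T$. An in-support algorithm is then a list algorithm. ∎

### B.4 Technical Lemmas

**Verification of (4).** For $0<\eta\le\frac12$, concavity gives
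$$
u^\eta\le1+2\eta(\sqrt u-1)=1+\eta(u-1)-\eta(\sqrt u-1)^2 .
$$
So reverse KL satisfies (4) with $\alpha=c=\eta$.

For Jensen–Shannon, apply this inequality to $v=(1+u)/2$ with exponent $\eta/2$. We have $v\ge\sqrt u$ and
$$
|\sqrt v-1|=|\sqrt u-1|\,\frac{\sqrt u+1}{2(\sqrt v+1)}\ge\frac{|\sqrt u-1|}4 .
$$
So (4) holds with $\alpha=\eta/4$ and $c=\eta/32$.

**Lemma 2 (Progress of a curved step).** *Fix an attempt $y$ and omit it from the notation. Let $\pi(z^\star)>0$, let $f\sim P$ with $\mathrm{KL}(P\|K_{z^\star})<\infty$, and let $\pi'$ be a $c$-curved step toward the posterior teacher. Then*
$$
\mathbb E\log\frac{\pi'(z^\star)}{\pi(z^\star)}\ge c\,\mathbb E_{z\sim\pi}h^2(P,K_z)-\mathrm{KL}(P\|K_{z^\star}).
$$
*If $P=K_{z^\star}$, then also $\mathbb E[\pi(z^\star)/\pi'(z^\star)]\le1$.*

*Proof.* Feedback values with $K_\pi(f)=0$ contribute to neither side. Let $\Gamma(f)=\mathbb E_{z\sim\pi}(\sqrt{u(z)}-1)^2$. Since $\mathbb E_\pi u=1$, (4) bounds the normalizer in (2) by $1-c\Gamma(f)$. Therefore
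$$
\log\frac{\pi'(z^\star)}{\pi(z^\star)}\ge\alpha\log u(z^\star)+c\,\Gamma(f).\tag{12}
$$
The right side has mean $\alpha\,\mathrm{KL}(P\|K_\pi)-\alpha\,\mathrm{KL}(P\|K_{z^\star})+c\,\mathbb E_P\Gamma$.

Next, write
$$
\sqrt{K_z}-\sqrt P=(\sqrt{K_\pi}-\sqrt P)\sqrt{u(z)}+\sqrt P\,(\sqrt{u(z)}-1).
$$
Square, use $(a+b)^2\le2a^2+2b^2$, average over $z\sim\pi$ and sum over $f$. This gives
$$
\mathbb E_{z\sim\pi}h^2(P,K_z)\le2h^2(P,K_\pi)+\mathbb E_P\Gamma\le\mathrm{KL}(P\|K_\pi)+\mathbb E_P\Gamma .
$$
The first claim follows because $c\le\alpha\le1$. For the second, (12) and Jensen's inequality give
$$
\mathbb E\frac{\pi(z^\star)}{\pi'(z^\star)}\le\mathbb E\,u(z^\star)^{-\alpha}\le\Big(\mathbb E\frac{K_\pi(f)}{K_{z^\star}(f)}\Big)^\alpha\le1 .\qquad∎
$$

**Lemma 3 (Little on-policy information yields a hard list).** *Fix a kernel $P$, a distribution $\mu$ and a length $m$, and let $\delta=\delta_P(\mu)$. There is a list $z_1,\dots,z_m$ in the support of $\mu$ with the following properties, where $h_{ij}=h(P(\cdot\mid z_i),K_{z_j}(\cdot\mid z_i))$.*

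1. *$\sum_{j\ne i}h_{ij}^2\le4m\delta$ for every $i$.*
2. *Fix a list algorithm and $t\ge0$. Let $Q$ and $Q_j$ be the joint laws of its random seed, its first $t$ attempts and their feedback, under $P$ and $K_{z_j}$ respectively. There are functions $w_j\in[0,1]$ of this transcript such that $dQ_j\ge w_j\,dQ$ and*
$$
\frac1m\sum_{j=1}^m\mathbb E_Qw_j\ge1-\frac tm-\sqrt{32t\delta}.
$$

*Proof.* Draw $2m$ independent samples from $\mu$. The sum of $h_{ij}^2$ over ordered pairs $i\ne j$ has mean at most $4m^2\delta$. Fix an outcome in which the sum is at most this value. At most $m$ rows then have sum exceeding $4m\delta$. Keeping $m$ of the other indices proves part 1.

For part 2, let $i_s$ and $f_s$ be the slot and the feedback at attempt $s$. Define
$$
W_j=\prod_{s\le t:\ i_s\ne j}\sqrt{\frac{K_{z_j}(f_s\mid z_{i_s})}{P(f_s\mid z_{i_s})}},\qquad w_j=\mathbf 1\{\text{slot }j\text{ untried}\}\min\{1,W_j\}^2 ,
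$$
and set $w_j=0$ on transcripts that are impossible under $P$. When slot $j$ is untried, $W_j^2$ is the likelihood ratio of the transcript. Hence $dQ_j\ge w_j\,dQ$.

We bound $(1-W_j)_+^2$ one factor at a time. Under $Q$, conditionally on the past and on $i_s\ne j$, the next factor $\xi$ satisfies
$$
\mathbb E(1-\xi)=h^2,\qquad\mathbb E(1-\xi)^2\le2h^2,\qquad\text{where }h=h_{i_sj}.
$$
Let $W$ be the current product. If $W\le1$, expanding $1-W\xi=(1-W)+W(1-\xi)$ gives
$$
\mathbb E(1-W\xi)_+^2\le(1-W)^2+2W(1-W)h^2+2W^2h^2\le(1-W)^2+2h^2 .
$$
If $W>1$, then $(1-W\xi)_+\le|1-\xi|$, so the expectation is at most $2h^2$.

Summing over attempts and using part 1,
$$
\frac1m\sum_j\mathbb E_Q(1-W_j)_+^2\le\frac2m\,\mathbb E_Q\sum_{s\le t}\sum_{j\ne i_s}h_{i_sj}^2\le8t\delta .
$$
Finally, $w_j\ge\mathbf 1\{\text{slot }j\text{ untried}\}-2(1-W_j)_+$, and at most $t$ slots have been tried. Averaging over $j$ and applying Cauchy–Schwarz completes the proof. ∎
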